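\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\std}{std}

\title{Tight Statistical Query Bounds for Learning Semiautomata: a Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

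\begin{document}
\maketitle

\begin{abstract}
Semiautomata are the transition systems that underlie finite automata. Giapitzakis, Fountoulakis, Nichani and Lee proved that $N$-state semiautomata have Statistical Query (SQ) dimension at least $N!$ under the uniform distribution, provided that the alphabet has size $k=\Omega(N^3\ln N)$ and the words have length $T=\Omega(N^2\ln N)$. We remove both assumptions and give matching upper bounds. For every $k\ge2$, a uniformly random permutation semiautomaton requires $\tau^2N^{(1-\eps)(k-1)N}$ queries of tolerance $\tau$ once $T\ge C_\eps\ln(N/\tau)$. The exponent $(k-1)N$ cannot be increased, even for worst-case semiautomata. We also determine the logarithm of the SQ dimension, up to absolute constant factors, for all $N$, $k$ and $T$. In particular, learning is super-polynomially hard exactly when $T\ln k=\omega(\ln N)$. The main step counts the semiautomata whose coupled random walk with a given one mixes slowly.
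\end{abstract}

\section{Introduction}

This paper asks how many statistical queries are needed to learn a semiautomaton with $N$ states and $k$ letters. An example consists of a uniform word of length $T$ and a uniform initial state, and its label is the final state. This is a basic model of state tracking. The Statistical Query (SQ) framework of \citet{kearns} allows its difficulty to be measured without complexity assumptions.

\textbf{Motivation: designed vs.\ typical instances.}
\citet{gfnl} showed that the problem has SQ dimension at least $N!$ when $k=\Omega(N^3\ln N)$ and $T=\Omega(N^2\ln N)$. In their hard instances each letter moves at most two states. Such instances mix slowly, which forces long words, and the large alphabet pays for a union bound over all pairs of instances. They asked what happens in the remaining parameter regimes, and whether algorithms can attain the two ends of the tradeoff between queries and tolerance. One may also ask whether hardness needs a special design, or whether most permutation semiautomata are already hard.

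\textbf{Contributions.}
We answer these three questions.

First, we find the query complexity to leading order in the exponent (Theorem~\ref{thm:main}). Fix $\eps>0$, let $N$ be large, and let $k\ge2$ be arbitrary. If the letters act as independent uniform permutations and $T\ge C_\eps\ln(N/\tau)$, then even weak learning with tolerance $\tau$ takes on the order of
\[
\tau^2N^{(1-\eps)(k-1)N}
\]
queries or more. Conversely, for $\tau\le N^{-7}$, every semiautomaton can be learned with $O(kN\ln N)+\tau^2N^{(1+\eps)(k-1)N}$ queries. Thus two letters and words of length $O(\ln N)$ already force $N^{(1-\eps)N}$ queries at any fixed inverse-polynomial tolerance. The lower bound carries over to random permutation automata with a fixed initial state and one output bit (Corollary~\ref{cor:dfa}).

Second, for all $N,k\ge2$ and $T\ge1$, the SQ dimension $d(N,k,T)$ satisfies
\[
\ln d(N,k,T)=\Theta\left(\ln N+T\ln\left(1+k\min\left\{1,\frac{N\ln N}{T}\right\}\right)\right)
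\]
with absolute constants (Theorem~\ref{thm:dim}). The dimension $N!$ is reached with three letters and $T=O(N\ln N)$, and no smaller order of length suffices for three letters. Super-polynomial hardness holds precisely when $T\ln k=\omega(\ln N)$. With the alphabet of \citet{gfnl}, for example, any $T\to\infty$ is enough.

With two letters there are too few independent summands for matrix concentration to give the bounds we need. We use an encoding argument instead. If a typical semiautomaton $\pi$ stays correlated with a fixed typical $\sigma$, then one letter of $\pi$, a small fraction of a second letter, and $O(N)$ further bits determine almost all of its transition table.

\textbf{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:walk} bounds correlations in terms of a coupled random walk. Section~\ref{sec:hard} states the counting theorem and builds the hard sets, from which Section~\ref{sec:sq} derives the learning results. Proofs that are only outlined in the text are given in full in the appendices.

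\section{Related work}\label{sec:related}

\subsection{The Statistical Query model}
Lower bounds through nearly orthogonal families go back to \citet{blum}. We use the short argument of \citet{szorenyi}, in the multiclass form of \citet{gfnl}. As in \citet{feldman}, we allow a small proportion of the pairs to be strongly correlated.

\subsection{Related results on automata}
The closest result, and to our knowledge the strongest for our problem, is the theorem of \citet{gfnl} quoted above. Their proof that length $\Omega(N^2\ln N)$ is necessary applies only to their own construction. Worst-case hardness over two letters can also be obtained from automata that compute parities \citep{blum}, but these form an atypical family of only $2^{O(N)}$ members. \citet{wang} prove an SQ lower bound for compositions of permutations in which the hidden permutation depends on the position.

For deterministic finite automata (DFAs) whose letters are uniformly random \emph{maps}, \citet{aekr} prove SQ hardness under an adversarial input distribution. For uniform inputs, \citet{angluinchen} give an SQ algorithm that uses state information. Recently \citet{cheng} gave a polynomial-time algorithm that learns such binary DFAs from uniform words with one label each. Corollary~\ref{cor:dfa} shows that no efficient SQ algorithm exists when the maps are replaced by random permutations.

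\subsection{Separated families of expanders}
\citet{pisier} constructs large families of tuples of \emph{unitary} matrices whose pairwise tensor products have a spectral gap. From his work we borrow the idea that expansion forces an approximate intertwiner to be nearly unitary; see also \citet{hrv}. Volume estimates in the unitary group do not, however, say how many tuples of \emph{permutations} are approximately unitarily equivalent to a given one. That count is our main technical contribution. It uses the trace method of \citet{broder} and enumeration over a low-dimensional eigenspace, as in \citet{kolla} and \citet{abs}.

\citet{jezernik} studies the stronger requirement that a power of the alternating group have an expanding Cayley graph on $k$ generators. He shows that a gap $\gamma$ allows at most $N^{(k-1-\Omega(\gamma))N}$ factors, and asks whether $N^{\Omega(N)}$ factors are possible. We control a single representation for each pair of factors, so our results do not settle that question.

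\section{Notation and preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\ind[\cdot]$ for an indicator. A permutation $g\in S_N$ is identified with the matrix sending $e_x$ to $e_{g(x)}$, so that its number of fixed points is $\fix(g)=\Tr g$. Matrices carry the inner product $\langle X,X'\rangle=\Tr(X'^*X)$ and the Frobenius norm $\|X\|$. Operator norms are written $\|\cdot\|_{\rm op}$. Let $J$ be the all-ones matrix, and put
\[
\Pi=I-J/N,\qquad \HH=\{X\in\CC^{N\times N}:X=\Pi X\Pi\}.
\]
The projection $\Pi$ commutes with every permutation.

\subsection{Matrix analysis}
The numerical radius of an operator $M$ on a complex Hilbert space is $r(M)=\sup_{\|X\|=1}|\langle MX,X\rangle|$. It satisfies $r(M)\le\|M\|_{\rm op}\le2r(M)$. Besides Hoeffding's inequality, we use the following published results.

\begin{fact}[Berger's inequality; see \citealp{pearcy}]\label{fact:berger}
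For every integer $t\ge1$, $r(M^t)\le r(M)^t$.
\end{fact}

\begin{fact}[\citealp{araki}]\label{fact:ay}
For square matrices $A,B$ of the same size, $\|(AA^*)^{1/2}-(BB^*)^{1/2}\|\le\sqrt2\,\|A-B\|$.
\end{fact}

\begin{fact}[A case of Theorem 4 in \citealp{bc}]\label{fact:bc}
Let $g_1,g_2\in S_N$ be independent and uniform. On the orthogonal complement of $\{I,J\}$, the largest eigenvalue of
\[
X\longmapsto\sum_{a=1}^2\left(g_aXg_a^{-1}+g_a^{-1}Xg_a\right)
\]
converges in probability to $2\sqrt3$, the spectral radius of the $4$-regular tree.
\end{fact}

\subsection{Semiautomata}
A semiautomaton with state set $[N]$ and alphabet $[k]$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of maps $[N]\to[N]$. It is a \emph{permutation semiautomaton} if $\sigma\in S_N^k$. For a word $w=a_1\cdots a_T$ we set $\sigma_w=\sigma_{a_T}\circ\dots\circ\sigma_{a_1}$. The concept computed by $\sigma$ is
\[
f_\sigma:\X\to[N],\qquad f_\sigma(w,x)=\sigma_w(x),\qquad \X=[k]^T\times[N].
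\]
An input $\xi=(w,x)$ is always uniform on $\X$.

\subsection{The Statistical Query model}
A query is a function $h:\X\times[N]\to[-1,1]$. Its \emph{true value} for the target $\sigma$ and its \emph{neutral value} are
\[
h[\sigma]=\E_\xi\, h(\xi,f_\sigma(\xi)),\qquad \bar h=\E_\xi\,\frac1N\sum_{y}h(\xi,y).
\]
An oracle of tolerance $\tau$ may return any number within $\tau$ of $h[\sigma]$. The \emph{neutral oracle} returns $\bar h$ when this is allowed, and $h[\sigma]$ otherwise.

\begin{definition}[Learner]
A $(q,\tau)$-learner makes at most $q$ queries to an oracle of tolerance $\tau$ and outputs a function $g:\X\to[N]$. It may be adaptive, randomized and computationally unbounded. Its accuracy is $\Prob_\xi[g(\xi)=f_\sigma(\xi)]$.
\end{definition}

\begin{definition}[Correlation and SQ dimension; \citealp{gfnl}]
Let $\chi(\sigma,\pi)=\Prob_\xi[f_\sigma(\xi)=f_\pi(\xi)]-1/N$. The SQ dimension $d(N,k,T)$ is the largest $d$ for which some $d$ distinct concepts $f_\sigma$ have all pairwise correlations in $[-1/d,1/d]$.
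\end{definition}

Correlations are inner products. With $u_\sigma(\xi)=\Pi e_{f_\sigma(\xi)}$, we have
\begin{equation}\label{eq:gram}
\chi(\sigma,\pi)=\E_\xi\langle u_\sigma(\xi),u_\pi(\xi)\rangle,\qquad \|u_\sigma(\xi)\|^2=1-1/N.
\end{equation}

\section{The learning problem and the coupled random walk}\label{sec:walk}

Two permutation semiautomata that read the same random word perform a random walk on $S_N\times S_N$. Its action on $\HH$ is given by the contraction
\[
M_{\sigma,\pi}:\HH\to\HH,\qquad M_{\sigma,\pi}X=\frac1k\sum_{a=1}^k\sigma_aX\pi_a^{-1}.
\]
This is the Fourier transform of one step at the representation $\std\otimes\std$. Transposing $X$ shows that $M_{\sigma,\pi}$ and $M_{\pi,\sigma}$ are unitarily equivalent. Also $M_{\sigma,\sigma}\Pi=\Pi$, so $r(M_{\sigma,\sigma})=1$. The identity in the next lemma is due to \citet{gfnl}. The superscript $T$ denotes a power.

\begin{lemma}[Correlation decay]\label{lem:decay}
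For $\sigma,\pi\in S_N^k$ we have $\chi(\sigma,\pi)=\frac1N\langle M_{\sigma,\pi}^T\Pi,\Pi\rangle$. Hence $|\chi(\sigma,\pi)|\le r(M_{\sigma,\pi})^T$.
\end{lemma}

\begin{proof}
We have $M_{\sigma,\pi}^T\Pi=\E_w\,\sigma_w\Pi\pi_w^{-1}$. Its inner product with $\Pi$ is $\E_w\fix(\pi_w^{-1}\sigma_w)-1=N\chi(\sigma,\pi)$. Now apply Fact~\ref{fact:berger} and $\|\Pi\|^2=N-1$.
\end{proof}

The operator norm cannot replace the numerical radius here. When $k=2$, the operator is an average of two unitaries, and its norm can equal $1$ even if the walk mixes rapidly.

\section{Construction of the hard sets}\label{sec:hard}

Our main hard set contains almost all permutation semiautomata. Put $L=\lceil\ln^2N\rceil$ and $F=32L^3$. A word in the symbols $g_1^{\pm1},g_2^{\pm1}$ is \emph{reduced} if no symbol is next to its inverse.

\begin{definition}[Regular pairs and good semiautomata]
A pair $(g_1,g_2)\in S_N^2$ is \emph{regular} if the following hold.
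\begin{enumerate}
\item[(R1)] Every $X\in\HH$ with $\Tr X=0$ satisfies $\sum_{a=1}^2\|g_aXg_a^{-1}-X\|^2\ge\frac12\|X\|^2$.
\item[(R2)] Every nonempty reduced word of length at most $L$ evaluates to a permutation with at most $F$ fixed points.
\end{enumerate}
A tuple $\sigma\in S_N^k$ is \emph{good} if at least three quarters of the pairs $(\sigma_{2i-1},\sigma_{2i})$, $1\le i\le\lfloor k/2\rfloor$, are regular.
\end{definition}

\begin{lemma}\label{lem:good}
There is a sequence $\kappa_N\to0$ such that, for every $k\ge2$, a uniform $\sigma\in S_N^k$ is good with probability at least $1-\kappa_N$.
\end{lemma}

The proof is in Appendix~\ref{app:good}. We now state the counting theorem. Every relabeling $\pi$ of the states of $\sigma$ has $r(M_{\sigma,\pi})=1$, and there can be $N!$ such relabelings. The theorem says that slow mixing is hardly more common than this.

\begin{theorem}[Counting slowly mixing partners]\label{thm:count}
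For every $\eps\in(0,1)$ there are $\gamma>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $k\ge2$. If $\sigma\in S_N^k$ is good, then at most $N^{(1+\eps k)N}$ good tuples $\pi$ satisfy $r(M_{\sigma,\pi})>1-\gamma$.
\end{theorem}

\begin{proof}[Proof outline]
A large numerical radius gives a matrix $X$ and a phase $\lambda$ with $\sigma_aX\approx\lambda X\pi_a$ for most letters $a$. By (R1), $X$ is close to a unitary matrix, so it determines $\pi$ up to a small fraction of the transitions. An arbitrary unitary matrix is too expensive to describe. We therefore first reveal $\pi_1$ and a small, evenly spread part of $\pi_2$. A trace estimate based on (R2) shows that these transitions confine $X$ to the vicinity of a subspace of dimension at most $N$. In that subspace $O(N)$ bits suffice to locate it. Appendix~\ref{app:count} gives the details.
\end{proof}

\begin{corollary}[Separated families]\label{cor:pack}
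There are absolute constants $\gamma_0>0$ and $N_1$ such that, for $N\ge N_1$ and $k\ge2$, some family of at least $N^{kN/3}$ permutation semiautomata has $r(M_{\sigma,\pi})\le1-\gamma_0$ for all distinct members $\sigma,\pi$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:count} with $\eps=1/8$. Repeatedly select a remaining good tuple and discard its slowly mixing partners, itself included. Since $N!\ge(N/e)^N$ and $k\ge2$, for large $N$ this selects at least
\[
\tfrac12(N/e)^{kN}N^{-(1+k/8)N}\ge\tfrac12e^{-kN}N^{3kN/8}\ge N^{kN/3}
\]
tuples.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:decay}, $d(N,3,T)\ge N!$ whenever $N\ge N_1$ and $T\ge\gamma_0^{-1}\ln N!$.
\end{remark}

Over a larger alphabet, we can make the correlations decay faster at the price of a smaller family.

\begin{lemma}[Amplification]\label{lem:amp}
There is an absolute constant $C_*\ge1$ with the following property. Let $N,k\ge2$ and $\theta\in(0,1/2]$ satisfy $\theta^{C_*}k\ge1$. Then some family of at least $\exp(\theta^{C_*}kN\ln N)$ permutation semiautomata has $\|M_{\sigma,\pi}\|_{\rm op}\le\theta$ for all distinct members $\sigma,\pi$.
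\end{lemma}

The construction, given in Appendix~\ref{app:dim}, is a form of code concatenation. The inner code is a power of the binary family from Corollary~\ref{cor:pack}, and the outer code is random.

\section{Statistical Query hardness}\label{sec:sq}

We first turn correlation bounds into query bounds, and then apply this to the sets built above.

\subsection{General results}

\begin{lemma}\label{lem:sq}
Let $\F$ be a set of semiautomata and let $\tau\in(0,1)$. Suppose that for each $\sigma\in\F$, at most $B$ members $\pi\in\F$, counting $\sigma$ itself, have $|\chi(\sigma,\pi)|>\tau^2/(2N)$.
\begin{enumerate}
\item[(i)] For each query $h$, at most $2NB/\tau^2$ members of $\F$ have $|h[\sigma]-\bar h|>\tau$.
\item[(ii)] For a uniform target in $\F$ and the neutral oracle, a $(q,\tau)$-learner has accuracy above $1/N+\tau$ with probability at most $2NB(q+1)/(\tau^2|\F|)$.
\end{enumerate}
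\end{lemma}

\begin{proof}
Let $A$ be the set in (i), and let $s_\sigma$ be the sign of $h[\sigma]-\bar h=\E_\xi\langle h(\xi,\cdot),u_\sigma(\xi)\rangle$. Since $\|h(\xi,\cdot)\|^2\le N$, Cauchy--Schwarz and \eqref{eq:gram} give
\[
\tau^2|A|^2\le N\,\E_\xi\Big\|\sum_{\sigma\in A}s_\sigma u_\sigma(\xi)\Big\|^2\le N|A|\Big(B+\frac{\tau^2|A|}{2N}\Big).
\]
This proves (i).

For (ii), fix the learner's randomness and answer every query by its neutral value. This produces at most $q$ queries and a hypothesis $g$, none of which depend on the target. Add the query $\ind[y=g(\xi)]$, whose neutral value is $1/N$. By (i), for all but $2NB(q+1)/\tau^2$ targets, each of these queries has its true value within $\tau$ of its neutral value. On such a target the learner does output $g$, and $g$ has accuracy at most $1/N+\tau$. Finally, average over the randomness.
\end{proof}

\subsection{The case of semiautomata}

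\begin{theorem}[Query complexity]\label{thm:main}
For every $\eps\in(0,1)$ there are $C$ and $N_0$ such that the following hold for all $N\ge N_0$, $k\ge2$ and $\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $T\ge C\ln(N/\tau)$ and let the target be uniform in $S_N^k$. Against the neutral oracle, every $(q,\tau)$-learner has accuracy above $1/N+\tau$ with probability at most
\[
\kappa_N+\frac{q+1}{\tau^2N^{(1-\eps)(k-1)N}}.
\]
\item[(b)] Let $T\ge1$ and $\tau\le N^{-7}$. There is a deterministic nonadaptive $(q,\tau)$-learner with
\[
q\le18kN\ln N+\tau^2N^{(1+\eps)(k-1)N}
\]
that has accuracy at least $1-1/N$ for every semiautomaton and every oracle of tolerance $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $\gamma$ from Theorem~\ref{thm:count} with parameter $\eps/4$, and put $C=2/\gamma$. Then $(1-\gamma)^T\le\tau^2/(2N)$. By Lemma~\ref{lem:decay}, the set of good tuples satisfies the hypothesis of Lemma~\ref{lem:sq} with $B=N^{(1+\eps k/4)N}$. Using $k\le2(k-1)$, we get
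\begin{equation}\label{eq:fraction}
\frac{2NB}{(N!)^k}\le2Ne^{kN}N^{-(1-\eps/2)(k-1)N}\le N^{-(1-\eps)(k-1)N}
\end{equation}
for large $N$, uniformly in $k$. Lemmas~\ref{lem:sq}(ii) and~\ref{lem:good} now give (a). Part (b) is proved in Appendix~\ref{app:upper}.
\end{proof}

Part (b) covers both ends of the tradeoff. At one end the tolerance is $N^{-7}$. At the other end it is $N^{-(1+\eps)(k-1)N/2}$, and $O(kN\ln N)$ queries suffice. These bounds concern the number of queries, and we make no claim about running time.

\begin{corollary}[Random permutation DFAs]\label{cor:dfa}
In the setting of Theorem~\ref{thm:main}, let $T\ge C\ln(N^2/\tau)$. Fix an initial state $x_0$ and an accepting set $A$ of size $pN$, both known to the learner. Let the target be $w\mapsto\ind[\sigma_w(x_0)\in A]$, with $\sigma$ uniform in $S_N^k$ and $w$ uniform in $[k]^T$. There is an oracle of tolerance $\tau$ against which any learner making $q$ queries has accuracy above $\max\{p,1-p\}+\tau$ with probability at most
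\[
\kappa_N+\frac{N^2(q+1)}{\tau^2N^{(1-\eps)(k-1)N}}.
\]
\end{corollary}

\begin{proof}
Define the neutral value of a query $h(w,b)$ by taking $b$ to be an independent Bernoulli$(p)$ bit, and use the corresponding neutral oracle. The semiautomaton query $\ind[x=x_0]\,h(w,\ind[y\in A])$ has true and neutral values equal to $1/N$ times those of $h$. Apply Lemma~\ref{lem:sq}(i) and \eqref{eq:fraction} with tolerance $\tau/N$. The good tuples for which the two values of $h$ differ by more than $\tau$ make up at most a fraction $N^2\tau^{-2}N^{-(1-\eps)(k-1)N}$ of $S_N^k$. Conclude as in Lemma~\ref{lem:sq}(ii), noting that $\ind[b=g(w)]$ has neutral value at most $\max\{p,1-p\}$.
\end{proof}

Our second main result places no restriction on the parameters.

\begin{theorem}[SQ dimension]\label{thm:dim}
There is an absolute constant $c>0$ such that, for all $N,k\ge2$ and $T\ge1$,
\[
c\,\Phi\le\ln d(N,k,T)\le4\Phi,\qquad \Phi=\ln N+T\ln\left(1+k\min\left\{1,\frac{N\ln N}{T}\right\}\right).
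\]
\end{theorem}

\begin{proof}[Proof outline]
For the lower bound, we use Corollary~\ref{cor:pack} or Lemma~\ref{lem:amp}, with $\theta$ chosen to balance the size of the family against its correlations. For the upper bound, any large family has many members that coincide on $j$ letters. These agree on a fraction $(j/k)^T$ of all words, which limits how close to orthogonal they can be. See Appendix~\ref{app:dim}.
\end{proof}

\begin{corollary}[Threshold for hardness]
Let $k\ge2$ and $T\ge1$ depend on $N$. If $T\ln k=\omega(\ln N)$, then for every $s>0$ and all large $N$, no $(N^s,N^{-s})$-learner has accuracy above $1/N+N^{-s}$ with probability $1/2$ on every target. If $T\ln k=O(\ln N)$, every target can be learned exactly with $q$ and $1/\tau$ polynomial in $N$.
\end{corollary}

\begin{proof}
The function $\Phi$ increases with $T$, so $\Phi\ge\min\{T,N\ln N\}\ln k$. In the first case this makes $d(N,k,T)$ super-polynomial, and Lemma~\ref{lem:sq}(ii) applies with $B=1$. In the second case, query the indicators of all $N^2k^T$ points of $\X\times[N]$ with tolerance $1/(3Nk^T)$.
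\end{proof}

\section{Conclusion and future work}

Over any alphabet with at least two letters, and once $T\ge C\ln(N/\tau)$, random permutation semiautomata are essentially as hard for SQ learners as any semiautomata. The SQ dimension of the whole class is now determined up to a polynomial in every regime. Two questions remain open.
\begin{enumerate}
\item \textbf{The critical word length.} Our constant $C$ is large and depends on $\eps$. For fixed $k$, what is the smallest constant at which random targets become hard?
\item \textbf{Learning from examples.} Can random permutation semiautomata be learned in polynomial time by an algorithm that inspects individual examples, as parities can?
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

It suffices to show that a uniform pair $(g_1,g_2)$ fails to be regular with probability $\delta_N\to0$. Markov's inequality, applied to the proportion of irregular pairs, then gives the lemma with $\kappa_N=4\delta_N$.

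A traceless $X\in\HH$ is orthogonal to $I$ and $J$. The sum in (R1) equals $4\|X\|^2$ minus the quadratic form of the operator in Fact~\ref{fact:bc}. Since $4-2\sqrt3>1/2$, property (R1) holds with probability tending to $1$.

For (R2), fix a nonempty reduced word $v$ of length at most $L$. Choose independent uniform points $x_1,\dots,x_L\in[N]$ and follow their trajectories under $v$, one after another. Expose each $x_i$, and each value of $g_1^{\pm1},g_2^{\pm1}$, only when it is needed. At most $s=L(L+1)$ points are visited in total. Call a visit \emph{fresh} if its point has not been visited before.

Condition on the first $i-1$ trajectories. The visit to $x_i$ fails to be fresh with probability at most $s/N$. Suppose the current visit is fresh. Then the only exposed transition at this point is the one just used, if any. Since $v$ is reduced, the next value has not been exposed, and it is uniform on at least $N-s$ points. For large $N$, the next visit thus fails to be fresh with probability at most $s/(N-s)\le2s/N$.

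If all visits of the $i$-th trajectory are fresh, then $v$ does not fix $x_i$. So $v$ fixes $x_i$ with conditional probability at most $2(L+1)s/N\le8L^3/N$. It follows that
\[
\E\big[\fix(v)^L\big]=N^L\,\Prob[v\text{ fixes }x_1,\dots,x_L]\le(8L^3)^L,
\]
and hence $\Prob[\fix(v)>F]\le4^{-L}$. There are fewer than $2\cdot3^L$ choices of $v$. Therefore (R2) fails with probability at most $2(3/4)^L$. \qed

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

The proof rests on a dimension bound, which we establish first. Fix an integer $m\ge1$, and set
\[
\beta=\frac1{256m^2},\qquad\eta=\frac{\beta^2}3.
\]
Throughout, $N$ is large in terms of the fixed constants, and independently of $k$.

\subsection{The skeleton of a regular pair}

Let $(\pi_1,\pi_2)$ be regular. Go once around each cycle of $\pi_1$, starting at its least element, and mark the points in positions $0,m,2m,\dots$. Let $Y$ be the set of marked points. It depends only on $\pi_1$, and every point reaches $Y$ after at most $m-1$ applications of $\pi_1$. There are at most $N/m$ cycles longer than $m$. By (R2) applied to $\pi_1,\dots,\pi_1^m$, there are at most $mF$ other cycles. Hence
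\begin{equation}\label{eq:Y}
|Y|\le2N/m+mF\le3N/m.
\end{equation}

The \emph{skeleton} is the multigraph on $[N]$ with an edge $y\to\pi_a(y)$, labeled $a$, for each $(y,a)$ in
\[
E=([N]\times\{1\})\cup(Y\times\{2\}).
\]
Each edge, including a loop, gives two \emph{darts}: a forward one labeled $a$ and a backward one labeled $a^{-1}$. The darts leaving a vertex $y$ have distinct labels. Their number $\deg y$ lies between $2$ and $4$, and is at least $3$ when $y\in Y$.

The \emph{lazy walk} follows each available dart with probability $1/8$, and otherwise stays in place. The labels that it reads form a word.

\begin{lemma}\label{lem:tree}
From any vertex, the word read in $t$ steps of the lazy walk reduces to the empty word with probability at most $(1-\beta)^t$.
\end{lemma}

\begin{proof}
Lift the walk to the universal covering tree of its component, and let $\tilde Y$ be the set of vertices over $Y$. Since the darts at a vertex have distinct labels, cancellation in the word is the same as backtracking. So the word reduces to the empty word exactly when the lifted walk ends at its starting point.

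Let $A$ be a finite set of vertices of the tree, and let $\partial A$ be its edge boundary. The set $A$ spans at most $|A|$ edges, so
\[
|\partial A|\ge\sum_{v\in A}(\deg v-2)\ge|A\cap\tilde Y|.
\]
From each $v\in A$, follow the edges labeled $1$ forward until the current vertex lies in $\tilde Y$ or the next edge leaves $A$. This takes at most $m-1$ steps. Each vertex has exactly one incoming edge labeled $1$, so at most $m$ vertices stop at the same place. Therefore
\[
|A|\le m(|A\cap\tilde Y|+|\partial A|)\le2m|\partial A|.
\]

We finish with the usual Cheeger argument. Let $\varphi$ be real and finitely supported. Apply the last inequality to the level sets of $\varphi^2$, and then use Cauchy--Schwarz and $\deg\le4$:
\begin{align*}
\sum_v\varphi(v)^2&\le2m\sum_{uv}|\varphi(u)^2-\varphi(v)^2|\\
&\le2m\Big(\sum_{uv}(\varphi(u)-\varphi(v))^2\Big)^{1/2}\Big(8\sum_v\varphi(v)^2\Big)^{1/2}.
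\end{align*}
Here $uv$ ranges over the edges. The Laplacian of the tree thus has spectrum in $[1/(32m^2),8]$. The transition operator is the identity minus one eighth of the Laplacian, so its norm is at most $1-\beta$.
\end{proof}

\subsection{The dimension bound}

Let $(\sigma_1,\sigma_2)$ be another regular pair, and let $|\lambda|=1$. Writing $X_y$ for the $y$-th column of $X\in\CC^{N\times N}$, define a Hermitian operator $\Delta$ on $\CC^{N\times N}$ by
\[
\langle\Delta X,X\rangle=\sum_{(y,a)\in E}\|\sigma_aX_y-\lambda X_{\pi_a(y)}\|^2.
\]
Let $V$ be the span of its eigenvectors with eigenvalue at most $\eta$. This space depends only on $\sigma_1,\sigma_2,\lambda$ and the skeleton. The vector $\sigma_aX_y-\lambda X_{\pi_a(y)}$ is the $y$-th column of $\sigma_aX-\lambda X\pi_a$. Consequently
\begin{equation}\label{eq:dist}
\eta\operatorname{dist}(X,V)^2\le\langle\Delta X,X\rangle\le\sum_{a=1}^2\|\sigma_aX-\lambda X\pi_a\|^2.
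\end{equation}

\begin{lemma}\label{lem:dimV}
For $N$ large in terms of $m$, we have $\dim V\le N$.
\end{lemma}

\begin{proof}
Attach the unitary matrix $U_e=(\bar\lambda\sigma_a)^{\pm1}$ to each dart $e$ labeled $a^{\pm1}$. Since the degrees are at most $4$, the operator $K=I-\Delta/8$ has spectrum in $[0,1]$. Expanding the quadratic form gives
\[
(KX)_{y'}=\Big(1-\frac{\deg y'}8\Big)X_{y'}+\frac18\sum_{e:\,y\to y'}U_eX_y.
\]
Let $P$ be the transition matrix of the lazy walk. It is symmetric, and its spectrum also lies in $[0,1]$.

Put $t=\lceil2\beta^{-1}\ln N\rceil$, which is at most $L$. The trace of $K^t$ is a sum over closed lazy walks of length $t$. A walk that reads the word $v$ contributes its probability times a number of modulus $\fix(v(\sigma_1,\sigma_2))$. This modulus is $N$ if $v$ reduces to the empty word, and otherwise it is at most $F$ by (R2). Lemma~\ref{lem:tree} therefore gives
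\[
\Tr K^t\le N^2(1-\beta)^t+F\Tr P^t\le1+F\Tr P^t.
\]

To bound the last trace, put $\ell=\lfloor\frac12\log_3N\rfloor\le t$. By (R2) for $(\pi_1,\pi_2)$, at most $2\cdot3^\ell F$ points are fixed by some nonempty reduced word of length at most $\ell$. At any other point, every closed walk of length $\ell$ reads a word that reduces to the empty word. Using Lemma~\ref{lem:tree} again,
\[
\Tr P^t\le\Tr P^\ell\le N(1-\beta)^\ell+2\cdot3^\ell F\le2N^{1-\beta/3}+2F\sqrt N.
\]
As $F=O(\ln^6N)$, we obtain $\Tr K^t\le N^{1-\beta/4}$ for large $N$. On the other hand, $t\le3\beta^{-1}\ln N$, so
\[
\Tr K^t\ge(1-\eta/8)^t\dim V\ge e^{-\eta t/4}\dim V\ge N^{-\beta/4}\dim V.\qedhere
\]
\end{proof}

\subsection{The encoding}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $m=\lceil6/\eps\rceil$, with $\beta$ and $\eta$ as above, and set
\[
\zeta=\frac{\sqrt\eps}{20},\qquad\gamma=\frac{\eta\zeta^2}{28^2}.
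\]
Fix a good $\sigma$. Let $\pi$ be good and satisfy $r(M_{\sigma,\pi})>1-\gamma$. We attach a short record to $\pi$, and show that few tuples can share a record.

\emph{Step 1: an approximate intertwiner.}
Choose $X\in\HH$ with $\|X\|^2=N$ and $|\langle M_{\sigma,\pi}X,X\rangle|>(1-\gamma)N$. For $|\lambda|=1$,
\[
\frac1k\sum_{a=1}^k\|\sigma_aX-\lambda X\pi_a\|^2=2N-2\operatorname{Re}\langle M_{\sigma,\pi}X,\lambda X\rangle.
\]
For a suitable $\lambda$ this is less than $2\gamma N$. Rounding $\lambda$ to the nearest $N$-th root of unity moves it by at most $4/N$, and changes the right side by at most $8$. So some $N$-th root of unity $\lambda$ satisfies
\begin{equation}\label{eq:inter}
\frac1k\sum_{a=1}^k\|\sigma_aX-\lambda X\pi_a\|^2\le3\gamma N.
\end{equation}
For at least $\frac12\lfloor k/2\rfloor\ge k/6$ indices $i$, the $i$-th pairs of $\sigma$ and of $\pi$ are both regular. For one such $i$, the two corresponding squared norms in \eqref{eq:inter} sum to at most $18\gamma N$. To simplify notation, call these two letters $1$ and $2$:
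\begin{equation}\label{eq:two}
\sum_{a=1}^2\|\sigma_aX-\lambda X\pi_a\|^2\le18\gamma N.
\end{equation}
Let $V$ be the space defined by $\sigma_1,\sigma_2,\lambda$ and the skeleton of $(\pi_1,\pi_2)$.

\emph{Step 2: rounding to a unitary matrix.}
Write $X=RU$, where $R=(XX^*)^{1/2}$ and $U$ is an $N\times N$ unitary matrix. The matrix $R$ is Hermitian and annihilates the constant vectors, so $R\in\HH$. Fact~\ref{fact:ay}, applied to $\sigma_aX$ and $\lambda X\pi_a$, turns \eqref{eq:two} into
\[
\sum_{a=1}^2\|\sigma_aR\sigma_a^{-1}-R\|^2\le36\gamma N.
\]
Decompose $R=s\Pi+R_0$, with $s\ge0$ and $R_0\in\HH$ traceless. By (R1), $\|R_0\|^2\le72\gamma N$. Since $s^2(N-1)=N-\|R_0\|^2$, we get $s\ge1-72\gamma$. Thus
\[
\|X-U\|^2=\|R-I\|^2=2N-2s(N-1)\le144\gamma N+2\le13^2\gamma N.
\]
Combining this with \eqref{eq:inter} gives
\begin{equation}\label{eq:U}
\Big(\frac1k\sum_{a=1}^k\|\sigma_aU-\lambda U\pi_a\|^2\Big)^{1/2}\le(\sqrt3+26)\sqrt{\gamma N}\le\zeta\sqrt N.
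\end{equation}
Combining it with \eqref{eq:dist} and \eqref{eq:two} gives
\[
\operatorname{dist}(U,V)\le13\sqrt{\gamma N}+\sqrt{18\gamma N/\eta}\le\zeta\sqrt N.
\]

\emph{Step 3: a small net.}
Among the unitary matrices within $\zeta\sqrt N$ of $V$, fix a maximal set $\mathcal W_V$ whose pairwise distances exceed $3\zeta\sqrt N$. This choice depends only on $V$. The projections of its elements to $V$ lie in the ball of radius $\sqrt N$, and are more than $\zeta\sqrt N$ apart. By Lemma~\ref{lem:dimV}, the real dimension of $V$ is at most $2N$. Comparing volumes gives
\[
|\mathcal W_V|\le(1+2/\zeta)^{2N}.
\]
By maximality, some $W\in\mathcal W_V$ has $\|U-W\|\le3\zeta\sqrt N$. Replacing $U$ by $W$ in \eqref{eq:U} yields
\begin{equation}\label{eq:W}
\Big(\frac1k\sum_{a=1}^k\|\bar\lambda W^*\sigma_aW-\pi_a\|^2\Big)^{1/2}\le7\zeta\sqrt N.
\end{equation}

\emph{Step 4: counting.}
The record of $\pi$ consists of $i$, $\lambda$, the skeleton, and $W$. The first three items determine $V$. A skeleton is specified by $\pi_1$ and by the values of $\pi_2$ on $Y$. By \eqref{eq:Y} and $3/m\le\eps k/4$, the number of records is at most
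\[
kN\cdot N^{N}\cdot N^{\eps kN/4}\cdot(1+2/\zeta)^{2N}.
\]
If $\pi$ and $\pi'$ have the same record, then \eqref{eq:W} gives $\sum_a\|\pi_a-\pi'_a\|^2\le196\zeta^2kN$. The left side is twice the number of pairs $(y,a)$ with $\pi_a(y)\ne\pi'_a(y)$. So the two transition tables differ in at most $98\zeta^2kN\le\eps kN/4$ entries. Choosing these entries and their values shows that at most $2^{kN}N^{\eps kN/4}$ tuples share a record.

The number of possible $\pi$ is therefore at most
\[
kN\,2^{kN}(1+2/\zeta)^{2N}\cdot N^{(1+\eps k/2)N}.
\]
The factor before the dot is $\exp(O_\eps(kN))$. It is at most $N^{\eps kN/2}$ once $N$ is large in terms of $\eps$ alone.
\end{proof}

\section{Proofs of Lemma~\ref{lem:amp} and Theorem~\ref{thm:dim}}\label{app:dim}

From now on, write $\nu=N\ln N$. We may assume that $N_1\ge2$ is so large that $9N\le N^{N/6}$ for all $N\ge N_1$.

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
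Put $p=\exp(-2\theta^{C_*}k\nu)$. It suffices to find a distribution on $S_N^k$ under which two independent samples satisfy $\|M_{\sigma,\pi}\|_{\rm op}>\theta$ with probability at most $p$. Indeed, $\lceil p^{-1/2}\rceil$ independent samples form fewer than $1/p$ pairs, so with positive probability every pair has norm at most $\theta$. The samples are then distinct, because $r(M_{\sigma,\sigma})=1$.

\emph{Case 1: $N\le\max\{N_1,1/\theta\}$.}
Here $N\le\theta^{-C_0}$ with $C_0=\log_2N_1$. Use the uniform distribution. Extended by zero on $\HH^\perp$, the operator $M_{\sigma,\pi}$ has the $N^2\times N^2$ matrix $\frac1k\sum_a(\sigma_a\Pi)\otimes(\pi_a\Pi)$. Each entry is an average of $k$ independent centered variables in $[-1,1]$. The norm is at most $N^2$ times the largest absolute value of an entry. By Hoeffding's inequality,
\[
\Prob[\|M_{\sigma,\pi}\|_{\rm op}>\theta]\le2N^4\exp\Big(-\frac{k\theta^2}{2N^4}\Big).
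\]
If $C_*\ge5+6C_0$, then $\theta^2\ge8N^6\theta^{C_*}$. Since $\ln(2N^4)\le2N^2$ and $\theta^{C_*}k\ge1$, the probability is at most $\exp(-2N^2\theta^{C_*}k)\le p$.

\emph{Case 2: $N>\max\{N_1,1/\theta\}$.}
Let $\mathcal B\subseteq S_N^2$ be the binary family from Corollary~\ref{cor:pack}, so that $|\mathcal B|\ge N^{2N/3}$. Let $\ell$ be the least integer with $2(1-\gamma_0)^\ell\le\theta/3$, and put $b=2^\ell$. Then $b\le\theta^{-C_1}$ for an absolute constant $C_1$. We require $C_*\ge C_1+6$, which gives $b/k\le\theta^6\le\theta/3$.

Divide the alphabet into $n=\lfloor k/b\rfloor\ge k/(2b)$ blocks of size $b$. The leftover letters act as the identity. Identify each block with $\{1,2\}^\ell$. Independently for each block, draw a uniform $\rho\in\mathcal B$ and let the letter $w$ act as $\rho_w$.

Consider two independent samples $\sigma,\pi$. On a block where they drew $\rho\ne\rho'$, the average of the maps $X\mapsto\sigma_aX\pi_a^{-1}$ is $M_{\rho,\rho'}^\ell$. By Fact~\ref{fact:berger}, its norm is at most $2(1-\gamma_0)^\ell\le\theta/3$. The leftover letters add at most $\theta/3$ to $\|M_{\sigma,\pi}\|_{\rm op}$. So this norm is at most $\theta$ unless the draws coincide on at least $s=\lceil\theta n/3\rceil$ blocks. That event has probability at most
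\[
\binom ns|\mathcal B|^{-s}\le\Big(\frac{3e}{\theta|\mathcal B|}\Big)^s\le\Big(\frac{9N}{N^{2N/3}}\Big)^s\le e^{-s\nu/2}\le\exp\Big(-\frac{\theta^{1+C_1}k\nu}{12}\Big)\le p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Write $d=d(N,k,T)$, $z=k\min\{1,\nu/T\}$ and $\psi=T\ln(1+z)$, so that $\Phi=\ln N+\psi$. Note that $k\ge z$ and $k\nu\ge Tz$.

\emph{Upper bound.}
Take $d$ semiautomata with pairwise correlations in $[-1/d,1/d]$. Suppose that all members of a subfamily $A$ agree on a set of inputs of probability $\mu$. By \eqref{eq:gram},
\[
\tfrac12\mu|A|^2\le\E_\xi\Big\|\sum_{\sigma\in A}u_\sigma(\xi)\Big\|^2\le|A|+|A|^2/d\le2|A|,
\]
so $|A|\le4/\mu$. At least $d/N$ members agree on any one given input. For $j\in[k]$, at least $d/N^{jN}$ members have the same first $j$ maps, and these agree on all words over $[j]$. Hence
\[
d\le4N^2k^T\qquad\text{and}\qquad d\le4e^{j\nu}(k/j)^T\quad(j\in[k]).
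\]
If $T\le\nu$, then $z=k$ and the first bound gives $\ln d\le4\Phi$. If $\nu<T\le k\nu$, then $z\ge1$, and $j=\lceil T/\nu\rceil$ gives $\ln d\le\ln4+2T+T\ln z\le4\Phi$. If $T>k\nu$, then $z<1$, and $j=k$ gives $\ln d\le\ln4+Tz\le2\Phi$.

\emph{Lower bound.}
The $N$ constant concepts have pairwise correlation $-1/N$, so $d\ge N\ge2$. It remains to prove $\ln d=\Omega(\psi)$.

Suppose that at least $e^u$ permutation semiautomata have pairwise numerical radius at most $\theta<1$, where $u\ge0$. Lemma~\ref{lem:decay} gives $d\ge\lfloor x\rfloor$ for $x=\min\{e^u,\theta^{-T}\}$. Then $d^2\ge2\lfloor x\rfloor\ge x$, that is,
\begin{equation}\label{eq:balance}
\ln d\ge\tfrac12\min\{u,\;T\ln(1/\theta)\}.
\end{equation}

First suppose $z\ge4^{C_*}$, and put $\theta=z^{-1/(2C_*)}\le1/2$. Then $\theta^{C_*}k\ge\sqrt z\ge1$, so Lemma~\ref{lem:amp} applies. It gives
\[
u=\frac{k\nu}{\sqrt z}\ge T\sqrt z\ge\psi,\qquad T\ln\frac1\theta=\frac{T\ln z}{2C_*}\ge\frac{\psi}{4C_*},
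\]
and \eqref{eq:balance} finishes this case.

Now suppose $z<4^{C_*}$. Then $\psi=O(\min\{T,k\nu\})$, and there are three possibilities.
\begin{itemize}
\item If $N\ge N_1$, Corollary~\ref{cor:pack} and \eqref{eq:balance} give $\ln d\ge\frac12\min\{k\nu/3,\gamma_0T\}$.
\item If $k\ge2^{C_*}$, Lemma~\ref{lem:amp} with $\theta=1/2$ gives $\ln d\ge\frac12\min\{2^{-C_*}k\nu,T\ln2\}$.
\item Otherwise $k\nu$ is bounded by an absolute constant, and $d\ge2$ suffices.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:upper}

The learner handles all relabelings of a candidate at once, which saves the factor $N^N$. It also packs many tests into one query by means of random signs, which gives the factor $\tau^2$.

\emph{Step 1: candidates up to relabeling.}
The graph of a map $[N]\to[N]$ consists of rooted trees whose roots are arranged in cycles. Up to relabeling, it is described by an ordered forest on $N$ vertices and a division of the roots into consecutive groups. There are at most $4^N\cdot2^N$ such descriptions. Normalizing the first letter in this way gives a set $\mathcal R$ of semiautomata with
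\[
|\mathcal R|\le8^NN^{(k-1)N},
\]
such that every semiautomaton has the form $\pi_a=\phi\rho_a\phi^{-1}$ for some $\rho\in\mathcal R$ and $\phi\in S_N$.

For $\rho\in\mathcal R$ and $i,j,i',j'\in[N]$, define the \emph{test}
\[
g_{\rho,i,j,i',j'}((w,x),y)=\ind[x=i,\ y=j,\ \rho_w(i')=j'].
\]
For $\pi$ as above, $\ind[y=f_\pi(w,x)]$ is the sum of the $N^2$ tests $g_{\rho,i,j,\phi^{-1}(i),\phi^{-1}(j)}$. Call $\sigma$ and $\pi$ \emph{far} if $\Prob_\xi[f_\sigma(\xi)\ne f_\pi(\xi)]>1/N$. For a far pair, the true values of this sum differ by more than $1/N$. So some test $g$ has $|g[\sigma]-g[\pi]|>N^{-3}$.

\emph{Step 2: packing the tests.}
Put
\[
\Lambda=2\ln(8/\tau),\qquad n=\Big\lfloor\frac1{9N^6\Lambda\tau^2}\Big\rfloor.
\]
Since $\Lambda\tau\le5$ and $\tau\le N^{-7}$, we have $n\ge1$ for $N\ge45$. Divide the tests into $\lceil N^4|\mathcal R|/n\rceil$ groups of size at most $n$. For a group $G$, draw independent uniform signs $s_g$ and put
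\[
\tilde h=(n\Lambda)^{-1/2}\sum_{g\in G}s_g\,g.
\]
Let $h$ be $\tilde h$ clipped to $[-1,1]$. By Hoeffding's inequality, at each point of $\X\times[N]$,
\begin{equation}\label{eq:clip}
\E_s|h-\tilde h|\le\int_1^\infty2e^{-\Lambda u^2/2}\,du\le\frac{2e^{-\Lambda/2}}\Lambda\le\frac\tau8.
\end{equation}

Fix a far pair $\sigma,\pi$, and let $G$ contain a test $g$ with $|g[\sigma]-g[\pi]|>N^{-3}$. Whatever the other signs are, at least one value of $s_g$ gives
\[
|\tilde h[\sigma]-\tilde h[\pi]|>N^{-3}(n\Lambda)^{-1/2}\ge3\tau.
\]
By \eqref{eq:clip} and Markov's inequality, clipping changes this difference by at most $\tau$ with probability at least $3/4$. So $|h[\sigma]-h[\pi]|>2\tau$ with probability at least $1/4$.

Draw $\lceil8k\nu\rceil$ independent queries for each group. There are at most $e^{2k\nu}$ far pairs, and $(3/4)^8<e^{-2}$. Hence some fixed choice of the signs separates every far pair by more than $2\tau$ on at least one query.

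The learner asks these queries. It outputs $f_\pi$ for the first $\pi$ whose true values are all within $\tau$ of the answers. The target qualifies, and no semiautomaton far from the target does. The accuracy is therefore at least $1-1/N$.

\emph{Step 3: the number of queries.}
Since $n\ge1/(18N^6\Lambda\tau^2)$,
\[
q\le9k\nu\left(1+18N^{10}\,8^N\Lambda\,\tau^2N^{(k-1)N}\right).
\]
If $\tau\ge N^{-kN}$, then $\Lambda=O(k\nu)$. The coefficient of $\tau^2N^{(k-1)N}$ is then $\exp(O(N+\ln k))$, which is at most $N^{\eps(k-1)N}$ for large $N$, uniformly in $k$. If $\tau<N^{-kN}$, then $\Lambda\tau\le5$ bounds the second term in the parentheses by $90N^{10}(8/N)^N\le1$, and $q\le18k\nu$. The claimed bound holds in both cases. \qed

\end{document}
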